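\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\pr}{pr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cp}{\overline{\mathbb{C}^+}}
\newcommand{\M}{\mathcal{M}}

\title{Rank criteria of linear size for partial causal detectability of descriptor systems and the parameters they require}
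\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear descriptor system has a functional ODE estimator exactly when it is partially causal detectable. The known rank criterion for this property has size quadratic in the number $n$ of semistates. We determine what it takes to reach the linear size of the Hautus test. Our criteria consist of finitely many rank conditions on matrices that are affine in the system coefficients and polynomial in $q$ quantified real parameters. For square systems with at most $n$ inputs, outputs and functionals, we construct two criteria of size $O(n)$. The first has $12n+4$ universally quantified parameters. The second has four parameters and one change of quantifier. We then prove that every criterion without a change of quantifier has size $\Omega(n^2/(q+1))$, and that every criterion has size $\Omega(n/2^q)$. Hence the number of parameters in the first construction and the size of the second are optimal up to constant factors. The lower bounds hold even for full-state estimation of stable regular systems. They also hold for partial detectability and for partial impulse observability.
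\end{abstract}

\section{Introduction}
The object of this article is the linear time-invariant descriptor system
\begin{subequations}\label{sys}
\begin{align}
E\dot x(t)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),\\
z(t)&=Kx(t),
\end{align}
\end{subequations}
with $E,A\in\R^{m\times n}$, $B\in\R^{m\times l}$, $C\in\R^{p\times n}$, $D\in\R^{p\times l}$ and $K\in\R^{r\times n}$. Its behavior $\mathscr B$ consists of the locally integrable $(x,u,y,z)$ on $\R$ for which $Ex$ is locally absolutely continuous and \eqref{sys} holds almost everywhere. The signals $u$ and $y$ are known, and $z$ is to be reconstructed. A system
\begin{equation}\label{est}
\dot w=Nw+H\begin{bmatrix}u\\y\end{bmatrix},\qquad
\hat z=Rw+M\begin{bmatrix}u\\y\end{bmatrix}
\end{equation}
is a \emph{functional ODE estimator} if $\hat z(t)-z(t)\to0$ as $t\to\infty$, in the sense of the essential supremum, for every element of $\mathscr B$ and every $w(0)$.

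Existence conditions for estimators are traditionally stated as rank criteria in the system coefficients. The model is the Hautus test \cite{Ha69}, which uses one matrix with $n$ columns and one complex parameter. For descriptor systems, causality enters as a further requirement \cite{HM}. The case $K=I_n$ is treated in \cite{BR,JGT}.

For general $K$, criteria of this small size have been hard to find. The algebraic test for partial impulse observability in \cite{Da} was corrected in \cite{JBTimp}, at the price of a block Toeplitz matrix. The direct analogue of the Hautus test for functional observability needs additional hypotheses \cite{MDM}. Characterizations of functional detectability for general state space systems use generalized eigenspaces \cite{Fe} or invariant zeros counted with multiplicity \cite{DE}. Jaiswal, Berger and Tomar \cite{JBT} proved that \eqref{sys} has a functional ODE estimator if, and only if, it is partially causal detectable. Their rank criterion for this property \cite[Thm.~3.6]{JBT} has one complex parameter, but its matrices have at least $n^2$ columns.

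We ask how far this criterion can be reduced. We allow any finite number of matrices with entries affine in the system coefficients, any logical combination of their ranks, and $q$ quantified real parameters. No block structure or invariance is assumed, and only the size of the largest matrix is counted; see Definition~\ref{def:crit}. For $m=n$ and $1\le l,p,r\le n$, the answer is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Quantifiers & Constraint & Optimum\\
\hline
all universal & $q\ge2$ fixed & size $\Theta(n^2)$\\
all universal & size at most $cn$, with $c\ge11$ fixed & $\Theta(n)$ parameters\\
arbitrary & $q\ge4$ fixed & size $\Theta(n)$\\
\hline
\end{tabular}
\end{center}
The upper bound in the first line is the criterion of \cite{JBT}. The other five bounds are proved here. The third line is attained with a single change of quantifier, in the form ``for all sufficiently large $\gamma$''.

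The constructions start from the description of estimators by a matrix equation over the stable rational functions, which goes back to Hautus \cite{Ha83}; see also \cite{DE}. The lower bounds use the fact that a singular affine matrix stays singular along a large affine subspace. This fact and its infinitesimal form underlie lower bounds on determinantal complexity \cite{MR,LMR}. Those bounds concern a single polynomial. Here the relevant set has high codimension, and the parameters may depend on the system in an arbitrary way. We handle both difficulties by a descent on transcendence degree. Its auxiliary step, the removal of combinations of low rank, follows the usual regularization of systems of forms \cite{Sch}.

Section~\ref{sec:pre} defines rank criteria and states the results we quote. Section~\ref{sec:up} gives the two criteria of linear size, and Section~\ref{sec:low} proves the lower bounds. An example is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} states what remains open.

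We write $\Cp$ for the closed right half-plane, $^*$ for the conjugate transpose, and $K_i$ for the $i$th row of $K$. As in \cite{JBT}, $\bar E=\left[\begin{smallmatrix}E\\0\end{smallmatrix}\right]$ and $\bar A=\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$. The ring $\mathcal S$ consists of the proper real rational functions without poles in $\Cp$. The symbol $\partial$ denotes differentiation with respect to time.

\section{Preliminaries}\label{sec:pre}
Fix the dimensions in \eqref{sys}, and let $v$ be the vector of all entries of $E,A,B,C,D,K$. The next definition applies equally to any other vector $v$ of real data.

\begin{definition}\label{def:crit}
A \emph{test matrix} is a matrix $\M(\theta,v)$ whose entries are real polynomials in $\theta\in\R^q$ and $v$, of degree at most one in $v$. Its \emph{size} is the smaller of its two dimensions. A \emph{rank criterion with $q$ parameters} is a formula
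\begin{equation}\label{crit}
\mathsf Q_1\theta_1\ \cdots\ \mathsf Q_q\theta_q:\quad\Phi(\theta,v),\qquad\mathsf Q_j\in\{\forall,\exists\},
\end{equation}
where $\Phi$ is a finite Boolean combination of conditions $\rank\M(\theta,v)=\rho$ on test matrices and of polynomial inequalities in $\theta$ alone. Its \emph{size} $\mu$ is the largest size of a test matrix in it. It is \emph{universal} if every $\mathsf Q_j$ is $\forall$, and \emph{existential} if every $\mathsf Q_j$ is $\exists$.
\end{definition}

\begin{remark}\label{rem:model}
Equalities between ranks, or between sums of ranks, are Boolean combinations of the admitted kind. A complex matrix $X+\mathrm iY$ is replaced by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$, which doubles its size and rank. Thus \cite[Thm.~3.6]{JBT} is a universal rank criterion with $q=2$ and $\mu\le2n(n+l)$. Products of coefficient matrices are covered as well, because
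\[
\rank\begin{bmatrix}X&Y\\-Z&I_\nu\end{bmatrix}=\nu+\rank(X+YZ).
\]
Each product adds its inner dimension to the size.
\end{remark}

System \eqref{sys} is \emph{partially detectable} if $z(t)\to0$ for all $(x,0,0,z)\in\mathscr B$. It is \emph{partially causal detectable} if, in addition, $z$ can be expressed without derivatives of $u$ and $y$ \cite[Defs.~3.1 and 3.5]{JBT}. We use the second requirement only through the following result.

\begin{proposition}[{\cite[Thm.~4.4]{JBT}}]\label{prop:JBT}
System \eqref{sys} is partially causal detectable if, and only if, it has a functional ODE estimator.
\end{proposition}

For partial impulse observability we need only the following characterization.

\begin{proposition}[\cite{JBTimp}]\label{prop:imp}
Let $\mathcal W^0=\{0\}$, $\mathcal W^{i+1}=E^{-1}(A\mathcal W^i)\cap\ker C$ and $\mathcal W^*=\bigcup_i\mathcal W^i$. System \eqref{sys} is partially impulse observable if, and only if, $\mathcal W^*\cap A^{-1}(\im E)\subseteq\ker K$.
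\end{proposition}

The ring $\mathcal S$ is a principal ideal domain with quotient field $\R(s)$. The next result is \cite[Lem.~3.7]{BH}, applied after multiplying both matrices by a common denominator; see also \cite[Lem.~15]{DE}.

\begin{proposition}\label{prop:BH}
Let $X$ and $Y$ be real rational matrices with the same number of columns. Then $Y=GX$ for some matrix $G$ over $\mathcal S$ if, and only if, $Y\xi$ has entries in $\mathcal S$ for every rational vector $\xi$ for which $X\xi$ does.
\end{proposition}

Finally, let $\mathcal P\subseteq\R[v,\theta_1,\dots,\theta_j]$ be a finite set of nonzero polynomials, and list the irreducible factors of its members up to scalars. The \emph{Lazard projection} $\pr\mathcal P$ contains the factors that are free of $\theta_j$. It also contains the leading coefficients, nonzero constant terms, discriminants and pairwise resultants, with respect to $\theta_j$, of the remaining factors. The validity of Lazard's method of cylindrical algebraic decomposition gives the following statement.

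\begin{proposition}[\cite{MPP}]\label{prop:Laz}
Let $\mathcal P\subseteq\R[v,\theta_1,\dots,\theta_q]$ be as above. Let $U$ be a connected open set on which no member of $\pr^q\mathcal P\subseteq\R[v]$ has a zero. Then $U\times\R^q$ has a cylindrical decomposition over the single base cell $U$, on each cell of which all members of $\mathcal P$ have constant sign. Consequently, if $\Phi$ is a Boolean combination of sign conditions on $\mathcal P$, the truth value of \eqref{crit} is constant on $U$.
\end{proposition}

We also use Tarski's transfer principle and the basic properties of semialgebraic sets and their dimension \cite{BCR}.

\section{Rank criteria of linear size}\label{sec:up}
In this section the dimensions of \eqref{sys} are arbitrary. Put
\[
P(\lambda)=\begin{bmatrix}\lambda E-A&-B\end{bmatrix},\qquad
L=\begin{bmatrix}0&I_l\\C&0\end{bmatrix}.
\]
For $\lambda\in\C$ and $1\le i\le r$, define two gains with values in $[0,\infty]$:
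\begin{align*}
g_{1,i}(\lambda)&=\sup\{|K_ix|^2\mid x\in\C^n,\ \|(\lambda\bar E-\bar A)x\|\le1\},\\
g_{2,i}(\lambda)&=\sup\{|K_ix|^2\mid \xi=(x,u)\in\C^{n+l},\ P(\lambda)\xi=0,\ \|L\xi\|\le1\}.
\end{align*}
They are associated with the Hermitian matrices
\[
T_1(\lambda)=\begin{bmatrix}0&(\lambda\bar E-\bar A)^*\\ \lambda\bar E-\bar A&-I\end{bmatrix},\qquad
T_2(\lambda)=\begin{bmatrix}0&P(\lambda)^*&L^*\\P(\lambda)&0&0\\L&0&-I\end{bmatrix}.
\]
Let $\kappa_i=\begin{bmatrix}K_i&0\end{bmatrix}$ be padded to the appropriate length. Both of our criteria are built from the rank equalities
\begin{equation}\label{R}
\mathcal R_{\nu,i}(\lambda,\gamma):\qquad
\rank\begin{bmatrix}T_\nu(\lambda)&\kappa_i^*\\ \kappa_i&\gamma\end{bmatrix}=\rank T_\nu(\lambda)+1,
\qquad\nu=1,2,\quad\gamma\in\R.
\end{equation}

\begin{lemma}\label{lem:gain}
Fix $\nu$, $i$ and $\lambda$.
\begin{enumerate}
\item[(a)] $\mathcal R_{\nu,i}(\lambda,\gamma)$ holds if, and only if, $g_{\nu,i}(\lambda)\notin\{\gamma,\infty\}$.
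\item[(b)] Either $g_{\nu,i}(\lambda+t)=\infty$ for all but finitely many $t\in\R$, or there are real polynomials $\pi$ and $\chi\ne0$ of degree at most $2n$ such that $g_{\nu,i}(\lambda+t)=\pi(t)/\chi(t)$ for all $t\in\R$ with $\chi(t)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the indices and treat $\nu=2$. For $\nu=1$, omit $P$ and replace $L$ by $\lambda\bar E-\bar A$.

(a) If $T(\xi,\eta,\zeta)=0$, then $P\xi=0$, $\zeta=L\xi$ and $0=\xi^*(P^*\eta+L^*L\xi)=\|L\xi\|^2$. Hence the first components of the vectors in $\ker T$ form the space $\ker P\cap\ker L$. The gain is finite exactly when $\kappa$ annihilates this space, that is, when $\kappa^*\in\im T$. If $\kappa^*\notin\im T$, the added column and the added row in \eqref{R} each raise the rank by one, so \eqref{R} fails.

Suppose $T\omega=\kappa^*$ with $\omega=(\xi_0,\eta_0,\zeta_0)$. Then $P\xi_0=0$, and $K_ix=(L\xi_0)^*L\xi$ for all $\xi=(x,u)\in\ker P$. Therefore
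\begin{equation}\label{gform}
g=\|L\xi_0\|^2=\kappa\omega.
\end{equation}
Block elimination shows that the left side of \eqref{R} equals $\rank T+\rank(\gamma-g)$.

(b) For real $t$ we have $T(\lambda+t)=T(\lambda)+tT'$ with $\rank T'\le2n$. So every minor is a polynomial in $t$ of degree at most $2n$. Let $\rho$ be the largest rank of $T(\lambda+t)$ for $t\in\R$. As the matrix is Hermitian, it has a principal submatrix $T_J(t)$ of order $\rho$ with $\chi=\det T_J\ne0$.

If some minor of order $\rho+1$ of $\begin{bmatrix}T(\lambda+t)&\kappa^*\end{bmatrix}$ is a nonzero polynomial, the first alternative holds. Otherwise, whenever $\chi(t)\ne0$, the equation $T(\lambda+t)\omega=\kappa^*$ has a solution supported on $J$. Then \eqref{gform} gives the second alternative with $\pi=\kappa_J(\operatorname{adj}T_J)\kappa_J^*$.
\end{proof}

Next we express partial causal detectability through the growth of the gains.

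\begin{lemma}\label{lem:freq}
The following statements about \eqref{sys} are equivalent.
\begin{enumerate}
\item[(i)] The system is partially causal detectable.
\item[(ii)] All real rational vectors $x(s)$ and $u(s)$ satisfy:
\begin{enumerate}
\item[(A1)] if $(s\bar E-\bar A)x$ has no pole at $\lambda\in\Cp$, then neither has $Kx$;
\item[(A2)] if $(sE-A)x=Bu$, and $u$ and $Cx$ are proper, then $Kx$ is proper.
\end{enumerate}
\item[(iii)] There are matrices $F$ and $G$ over $\mathcal S$ with $\begin{bmatrix}K&0\end{bmatrix}=(s+1)^nF(s)P(s)+G(s)L$.
\item[(iv)] There is $\gamma_0>0$ such that $g_{1,i}(\lambda)\le\gamma_0(1+|\lambda|^2)^n$ and $g_{2,i}(\lambda)\le\gamma_0$ for all $i$ and all $\lambda\in\Cp$.
\item[(v)] For all $i$ and all $\lambda\in\Cp$, the gain $g_{1,i}(\lambda+t)$ is bounded as $t\downarrow0$, and $g_{2,i}(t)$ is bounded as $t\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
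$(i)\Rightarrow(ii)$: Suppose that $x$ violates (A1) at $\lambda$, and set $x_*(t)=\operatorname{Res}_{s=\lambda}e^{st}x(s)$. Then $\bar E\dot x_*=\bar Ax_*$, while $Kx_*$ is $e^{\lambda t}$ times a nonzero polynomial. The real or the imaginary part of $x_*$ contradicts partial detectability.

For (A2), let $G_e$ be the transfer function of an estimator, which exists by Proposition~\ref{prop:JBT}, and put $\bar u=(u,Cx+Du)$. For large real $\lambda$, the functions $e^{\lambda t}x(\lambda)$, $e^{\lambda t}\bar u(\lambda)$ and $w=e^{\lambda t}(\lambda I-N)^{-1}H\bar u(\lambda)$ solve \eqref{sys} and \eqref{est}. The error $e^{\lambda t}(G_e\bar u-Kx)(\lambda)$ tends to zero and therefore vanishes. Hence $Kx=G_e\bar u$, which is proper.

$(ii)\Rightarrow(iii)$: We apply Proposition~\ref{prop:BH}. Let $\xi=(x,u)$ be a rational vector such that $(s+1)^nP\xi$ and $L\xi$ have entries in $\mathcal S$. Then $Cx$ and $(sE-A)x=P\xi+Bu$ have no poles in $\Cp$. By (A1), the same holds for $Kx$.

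To see that $Kx$ is proper, choose a nonsingular submatrix $P_{IJ}(s)$ of maximal order. All minors of $P$ have degree at most $n$, so $P_{IJ}^{-1}=O(s^n)$ at infinity. The vector $\xi'$ supported on $J$ with $\xi'_J=P_{IJ}^{-1}(P\xi)_I$ is therefore proper. The rows indexed by $I$ span the row space of $P$, so $P(\xi-\xi')=0$. Now (A2), applied to $\xi-\xi'$, shows that $Kx$ is proper.

$(iii)\Rightarrow(i)$: Let \eqref{est} be a realization of $G(s)\left[\begin{smallmatrix}I&0\\-D&I\end{smallmatrix}\right]$ with $N$ Hurwitz. Choose a Hurwitz polynomial $\chi$ such that $\chi F$ and $\chi(s)(sI-N)^{-1}$ are polynomial. For any element of $\mathscr B$, the pair $\xi=(x,u)$ satisfies $P(\partial)\xi=0$ in the sense of distributions. Thus
\[
\chi(\partial)z=(\chi G)(\partial)L\xi=\chi(\partial)\hat z.
\]
So $\hat z-z$ agrees almost everywhere with an exponentially decaying function, and Proposition~\ref{prop:JBT} gives (i).

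$(iii)\Rightarrow(iv)$: The matrices $F$ and $G=\begin{bmatrix}G_u&G_y\end{bmatrix}$ are bounded on $\Cp$. The first bound follows from $K=\begin{bmatrix}(s+1)^nF&G_y\end{bmatrix}(s\bar E-\bar A)$. The second follows from $Kx=G(\lambda)L\xi$ for $\xi\in\ker P(\lambda)$.

$(iv)\Rightarrow(v)$ is immediate.

$(v)\Rightarrow(ii)$: For (A1), use $|K_ix|^2\le g_{1,i}(s)\|(s\bar E-\bar A)x\|^2$ at $s=\lambda+t$ as $t\downarrow0$. For (A2), use $|K_ix|^2\le g_{2,i}(s)\|L\xi\|^2$ as $s\to+\infty$.
\end{proof}

For $\tau\in\{0,\infty\}$, a \emph{$\tau$-sample} is a list $(t_j,\gamma_j)_{j=1}^{6n+1}$ of pairs of real numbers with the following properties. The $t_j$ are distinct, and $\gamma_j=\pi'(t_j)/\chi'(t_j)$ for some real polynomials $\pi',\chi'$ of degree at most $2n$ such that $\chi'(t_j)\ne0$ for all $j$ and $\pi'/\chi'$ has a pole at $\tau$. The $\tau$-samples form a semialgebraic set that depends only on $n$ and $\tau$.

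\begin{theorem}\label{thm:up}
The following statements about \eqref{sys} are equivalent.
\begin{enumerate}
\item[(i)] The system is partially causal detectable.
\item[(ii)] There is $\gamma_0>0$ such that, for all $\gamma>\gamma_0$, all $\lambda\in\Cp$ and all $i$,
\[
\mathcal R_{1,i}\bigl(\lambda,\gamma(1+|\lambda|^2)^n\bigr)\quad\text{and}\quad\mathcal R_{2,i}(\lambda,\gamma)\quad\text{hold.}
\]
\item[(iii)] For every $i$, every $\lambda\in\Cp$ and every $0$-sample, $\mathcal R_{1,i}(\lambda+t_j,\gamma_j)$ holds for some $j$. For every $i$ and every $\infty$-sample, $\mathcal R_{2,i}(t_j,\gamma_j)$ holds for some $j$.
\end{enumerate}
Statement (ii) is a rank criterion with quantifiers $\exists\forall\forall\forall$. Statement (iii) is a universal rank criterion with $12n+4$ parameters. Both have size at most $2(m+n+p+2l+1)$.
\end{theorem}

\begin{proof}
$(i)\Leftrightarrow(ii)$: By Lemma~\ref{lem:gain}(a), $\mathcal R_{\nu,i}(\lambda,\gamma)$ holds for all $\gamma>\beta$ exactly when $g_{\nu,i}(\lambda)\le\beta$. Thus (ii) restates Lemma~\ref{lem:freq}(iv).

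$(i)\Leftrightarrow(iii)$: Let $g(t)=g_{1,i}(\lambda+t)$ and $\tau=0$, or let $g(t)=g_{2,i}(t)$ and $\tau=\infty$. We claim that $g$ is bounded as $t\to\tau$ through positive values if, and only if, every $\tau$-sample has an index $j$ with $g(t_j)\notin\{\gamma_j,\infty\}$. By Lemmas~\ref{lem:gain}(a) and \ref{lem:freq}(v), this suffices.

If $g$ is bounded, the second alternative of Lemma~\ref{lem:gain}(b) holds and $\pi/\chi$ has no pole at $\tau$. For a $\tau$-sample given by $\pi'/\chi'$, the polynomial $\chi\cdot(\pi\chi'-\pi'\chi)$ is then nonzero and has degree at most $6n$. Some $t_j$ is not among its zeros, and this $j$ has the required property.

Let $g$ be unbounded. In the first alternative of Lemma~\ref{lem:gain}(b), sample $1/t$ (if $\tau=0$) or $t$ (if $\tau=\infty$) at nonzero points where $g=\infty$. In the second, sample $\pi/\chi$ itself. Either way we obtain a $\tau$-sample without a suitable index.

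The indices $i$ and $j$ range over finite sets and need no parameters. The two parts of (iii) can share the $2+2(6n+1)$ real parameters. The largest matrix in \eqref{R} has order $m+n+p+2l+1$, and passing to real matrices doubles it.
\end{proof}

\section{Lower bounds}\label{sec:low}
The aim of this section is the following theorem.

\begin{theorem}\label{thm:low}
Let $m=n\ge10$ and $l,p,r\ge1$. Suppose that a rank criterion with $q$ parameters and size $\mu$ characterizes one of the following properties on the stated class of systems:
\begin{enumerate}
\item[(I)] partial causal detectability, on regular systems with $C=0$, $D=0$ and no finite eigenvalue other than $-1$ (if $r=n$, one may also require $K=I_n$);
\item[(II)] partial detectability or partial causal detectability, on systems with $E=I_n$;
\item[(III)] partial impulse observability, on systems with $A=I_n$.
\end{enumerate}
If the criterion is universal or existential, then
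\begin{equation}\label{low1}
(q+1)\mu>2\left\lfloor\frac{n-2}{8}\right\rfloor^2.
\end{equation}
For arbitrary quantifiers,
\begin{equation}\label{low2}
2^q\mu\ge n-3.
\end{equation}
\end{theorem}

We first reduce all three cases to one algebraic set. Let $k,d\ge1$, and let $a(s)=\sum_{i<k}a_is^i$ and $b(s)=\sum_{i<k}b_is^i$ have coefficients in $\R^d$. From now on, $v=(a,b)\in\R^{kd}\times\R^{kd}$. For $0\le j<k$, let
\[
f_j(a,b)=\sum_{i=0}^ja_i^\top b_{j-i}
\]
be the coefficient of $s^j$ in $a(s)^\top b(s)$. Put
\[
W=\{f_0=\dots=f_{k-2}=0\},\qquad V=W\cap\{f_{k-1}=0\}.
\]

\begin{lemma}\label{lem:embed}
Each class in Theorem~\ref{thm:low} contains a family of systems, with coefficients affine in $v$, that has the stated property exactly when $v\in V$. Here $n=2k+d$ in cases (I) and (II), and $n=2k+d+1$ in case (III).
\end{lemma}

\begin{proof}
We take $C=0$ and $D=0$. Unused columns of $B$ and rows of $K$ are zero.

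(I) The semistates are the scalars $\xi_1,\dots,\xi_{k-1}$, a vector $\eta\in\R^d$, and the scalars $\zeta_0,\dots,\zeta_k$. With $\xi_0:=u_1$, $\zeta_{-1}:=0$ and $a_k:=0$, the equations are
\[
\dot\xi_i+\xi_i=\xi_{i-1}\quad(1\le i<k),\qquad
\eta=\sum_{i=0}^{k-1}b_i\xi_i,\qquad
\zeta_j=\dot\zeta_{j-1}+\zeta_{j-1}+a_j^\top\eta\quad(0\le j\le k).
\]
We take $z=\zeta_k$ or $z=x$. The pencil is triangular with determinant $\pm(s+1)^{k-1}$. Hence (A1) holds, and (A2) says that $K(sE-A)^{-1}B$ is proper. The transfer functions from $u_1$ to $\xi_i$ and to $\eta$ are proper. With $\sigma=s+1$, the transfer function to $\zeta_j$ is
\[
\sigma^j\Bigl(\sum_{i\le j}a_i\sigma^{-i}\Bigr)^{\!\top}b(\sigma^{-1})
=\sum_{i<j}f_i(a,b)\,\sigma^{j-i}+\text{a proper function}.
\]
For both choices of $z$, (A2) is therefore equivalent to $v\in V$.

(II) Choose $(F_0,h)$ in observer canonical form with $h^\top(sI-F_0)^{-1}=(1,s,\dots,s^{k-1})/(s+1)^k$. For $k'\in\{k,k+1\}$, let $A_{k'}$ and $K$ be the matrices of the system
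\begin{gather*}
\dot\xi_i=\xi_{i+1}\quad(0\le i<k',\ \xi_{k'}:=0),\qquad
\dot\eta=-\eta+\sum_{i=0}^{k-1}b_i\xi_i,\\
\dot\zeta=F_0\zeta+\begin{bmatrix}a_0&\cdots&a_{k-1}\end{bmatrix}^\top\eta,\qquad z=h^\top\zeta.
\end{gather*}
The eigenvalues of $A_{k'}$ are $0$ and $-1$. The solutions in its generalized kernel $\mathcal G_{k'}$ are the polynomial solutions. Since $\partial+1$ is invertible on polynomials, they correspond bijectively to the polynomials $\xi_0$ of degree less than $k'$. They satisfy
\[
(\partial+1)^{k+1}z=a(\partial)^\top b(\partial)\,\xi_0.
\]
The right side vanishes for all $\xi_0$ of degree less than $k$ exactly when $v\in V$. Consequently,
\begin{equation}\label{KG}
K\mathcal G_k=\{0\}\iff v\in V\iff KA_{k+1}\mathcal G_{k+1}=\{0\}.
\end{equation}
For $(E,A,B)=(I,A_k,0)$, partial detectability means $K\mathcal G_k=\{0\}$. In that case $\hat z=0$ is an estimator, so the two properties in (II) coincide on this family.

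(III) Take $(E,A,B)=(A_{k+1},I,0)$. Then $\mathcal W^*=\mathcal G_{k+1}$ and $\mathcal W^*\cap\im E=A_{k+1}\mathcal G_{k+1}$. Apply Proposition~\ref{prop:imp} and \eqref{KG}.
\end{proof}

Substituting one of these families into a rank criterion gives a rank criterion for $V$, with the same quantifiers and size. To prove \eqref{low1}, we shall find a point of $V$ and a point of $W\setminus V$ at which all test matrices have the same ranks for a decisive value of $\theta$. This requires some terminology.

A \emph{field} will mean a countable real closed subfield $\F$ of $\R$. For a real vector $\omega$, let $\F\langle\omega\rangle$ be the set of real numbers algebraic over $\F(\omega)$. Let $\td(\omega/\F)$ be its transcendence degree over $\F$.

A \emph{box} over $\F$ is a product $Q=\mathcal A\times\mathcal B$ of nonempty affine subspaces of $\R^{kd}$ defined over $\F$. We denote their direction spaces by $\vec{\mathcal A}$ and $\vec{\mathcal B}$. For $\phi=(\phi_0,\dots,\phi_{k-1})\in\R^k$, put $f_\phi=\sum_j\phi_jf_j$, and let $\rk_Q\phi$ be the rank of this bilinear form on $\vec{\mathcal A}\times\vec{\mathcal B}$. On the whole space, $f_\phi$ has the matrix $(\phi_{i+j})_{i,j}\otimes I_d$, where $\phi_j=0$ for $j\ge k$. Its rank is $(j+1)d$ if $\phi_j$ is the last nonzero entry of $\phi$. Hence
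\begin{equation}\label{rk}
\rk_Q\phi\ge kd-\codim Q\qquad\text{if }\phi_{k-1}\ne0.
\end{equation}
Define
\begin{align*}
Z(Q)&=\{\phi\in\R^k\mid\phi_{k-1}=0,\ f_\phi=0\text{ on }Q\},\\
e(Q)&=\dim Q-(k-1-\dim Z(Q)),\\
c(Q)&=\codim Q-(2k+1)\dim Z(Q).
\end{align*}
We call $c(Q)$ the \emph{cost} of $Q$. The box is \emph{admissible} if $\rk_Q\phi\ge2k$ for all $\phi\notin Z(Q)$. If $d\ge2k$, the whole space is an admissible box of cost zero.

A point $v\in Q\cap W$ is \emph{generic} if every polynomial over $\F$ that vanishes at $v$ vanishes on $Q\cap W$. The \emph{defect} of a point $v\in Q\cap W$ is
\[
\delta(v;Q,\F)=e(Q)-\td(v/\F).
\]

\begin{lemma}\label{lem:generic}
Let $Q$ be an admissible box over $\F$.
\begin{enumerate}
\item[(a)] Generic points exist, and none of them lies in $V$.
\item[(b)] Every point of $Q\cap W$ has nonnegative defect. The defect is zero exactly at the generic points.
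\item[(c)] Some point of $Q\cap V$ has defect one.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y=Q\cap W$. Choose $J\subseteq\{0,\dots,k-2\}$ such that the $f_j|_Q$, $j\in J$, form a basis of the span of $f_0|_Q,\dots,f_{k-2}|_Q$. Put $J'=J\cup\{k-1\}$. Then $e(Q)=\dim Q-|J|$, and $Y$ is cut out of $Q$ by the $f_j$ with $j\in J$. Every nonzero $\phi$ supported on $J'$ lies outside $Z(Q)$, so $\rk_Q\phi\ge2k$.

\textbf{Step 1:} Call $a\in\mathcal A$ \emph{good} if the linear map $\vec{\mathcal B}\ni\beta\mapsto(f_j(a,\beta))_{j\in J'}$ is onto. If $a$ is not good, then $f_\phi(a,\cdot)$ vanishes on $\vec{\mathcal B}$ for some unit vector $\phi$ supported on $J'$. For fixed $\phi$, the set of such $a$ is empty or an affine subspace of codimension at least $2k$ in $\mathcal A$. The points that are not good therefore form a semialgebraic set of dimension at most
\begin{equation}\label{bad}
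\dim\mathcal A-2k+(k-1)<\dim\mathcal A-k.
\end{equation}

\textbf{Step 2:} By \eqref{bad}, good points exist. So there are affine coordinates over $\F$, namely $a$ on $\mathcal A$ and $(b',b'')$ on $\mathcal B$ with $b'\in\R^{|J'|}$, for which the Jacobian determinant $\Delta(a)$ of $(f_j)_{j\in J'}$ with respect to $b'$ is a nonzero polynomial. Solving linear equations for $b'$ gives a rational parametrization over $\F$ of $Y_0=Y\cap\{\Delta\ne0\}$. Its $e(Q)$ free variables are $a$, $b''$ and the value of $f_{k-1}$.

\textbf{Step 3:} We show that $Y_0$ is dense in $Y$. Let $(a,b)\in Y$. The points $\tilde a$ with $(\tilde a,b)\in Y$ form an affine subspace through $a$ of codimension at most $k-1$ in $\mathcal A$. By \eqref{bad}, it contains good points arbitrarily close to $a$. At a good point, the linear equations for $b$ have full row rank. Their solution $b$ thus changes only slightly, for a suitable choice, when $\tilde a$ is moved slightly to a point with $\Delta\ne0$.

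\textbf{Step 4:} Give the free variables real values that are algebraically independent over $\F$. The resulting point $v^\circ$ satisfies $\td(v^\circ/\F)=e(Q)$ and $f_{k-1}(v^\circ)\ne0$. A polynomial over $\F$ that vanishes at $v^\circ$ vanishes on $Y_0$, and hence on $Y$. So $v^\circ$ is generic, and $f_{k-1}$ is nonzero at every generic point. This proves (a).

For $v\in Y$, the domain $\F[v]$ is a quotient of $\F[v^\circ]$. The quotient is proper exactly when $v$ is not generic, and a proper quotient has smaller transcendence degree. This proves (b). For (c), set $f_{k-1}=0$ and keep the other free variables algebraically independent.
\end{proof}

The next lemma is the core of the argument. A drop in rank can be traded for one unit of defect, at a cost proportional to the size of the matrix.

\begin{lemma}\label{lem:descent}
Let $Q$ be an admissible box over $\F$ with $c(Q)+2\mu\le k(d-2k-1)$, and let $v\in Q\cap W$. Let $\M$ be an affine matrix function of size at most $\mu$, with coefficients in $\F$, such that
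\[
\rank\M(v)<\max_{Q\cap W}\rank\M.
\]
Then there are a field $\F'\supseteq\F$ and an admissible box $Q'$ over $\F'$ with $v\in Q'\subseteq Q$ and
\[
c(Q')\le c(Q)+2\mu,\qquad\delta(v;Q',\F')\le\delta(v;Q,\F)-1.
\]
\end{lemma}

\begin{proof}
We shrink the box and enlarge the field in several stages. Let $\ell$ be a linear form in $a$ alone or in $b$ alone, with coefficients in the current field. To \emph{freeze} $\ell$ means to intersect the current box with $\{\ell=\ell(v)\}$ and to replace the current field $\F_1$ by $\F_1\langle\ell(v)\rangle$. The result is a box through $v$ over the new field.

\textbf{Step 1:} We first preserve a kernel vector. Let $\rho=\rank\M(v)<\mu$, and choose a submatrix $\M_{11}$ of order $\rho$ that is nonsingular at $v$. At a generic point of $Q\cap W$, the matrix $\M_{11}$ is nonsingular and $\rank\M>\rho$. Hence $\M$ has a submatrix
\[
\tilde\M=\begin{bmatrix}\M_{11}&\M_{12}\\ \M_{21}&\M_{22}\end{bmatrix}
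\]
of order $\rho+1$ whose determinant does not vanish identically on $Q\cap W$. Put $\omega=-\M_{11}(v)^{-1}\M_{12}(v)$, and pass to the field $\F\langle\omega\rangle$. The point $\tilde v=v$ satisfies the $\rho+1$ affine equations
\begin{equation}\label{kernel}
\tilde\M(\tilde v)\begin{bmatrix}\omega\\1\end{bmatrix}=0.
\end{equation}
The linear part of each equation is a form in $a$ plus a form in $b$. Freeze these at most $2\mu$ forms. Then \eqref{kernel} holds on the whole box, and the cost has grown by at most $2\mu$.

\textbf{Step 2:} We restore admissibility. Suppose that, for the current box $Q_1$, some $\phi\notin Z(Q_1)$ has $\phi_{k-1}=0$ and $\rk_{Q_1}\phi<2k$. By the transfer principle, $\phi$ can be chosen with entries in the current field. On $Q_1$ we can then write
\[
f_\phi(a,b)=\sum_{j=1}^{2k-1}\alpha_j(a)\beta_j(b)+\alpha_0(a)+\beta_0(b)+\text{const},
\]
with linear forms over that field, some of which may be zero. Freeze $\alpha_0,\dots,\alpha_{2k-1}$, and afterwards freeze $\beta_0+\sum_{j\ge1}\alpha_j(v)\beta_j$. Now $f_\phi$ is constant on the box. Its value is $f_\phi(v)=0$, since $v\in W$. The codimension has grown by at most $2k+1$ and $\dim Z$ by at least one, so the cost has not grown.

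This operation can be repeated at most $k-1$ times. Let $Q'$ and $\F'$ be the final box and field. Then $c(Q')\le c(Q)+2\mu$, and therefore
\[
\codim Q'\le k(d-2k-1)+(2k+1)(k-1)=kd-2k-1.
\]
By \eqref{rk}, the vectors $\phi$ with $\phi_{k-1}\ne0$ also satisfy $\rk_{Q'}\phi\ge2k$. Thus $Q'$ is admissible.

\textbf{Step 3:} We estimate the defect. Let $\tau$ be the transcendence degree of $\F'$ over $\F$, and let $v'$ be a generic point of $Q'\cap W$ over $\F'$. Since $v\in Q'\cap W$ and $\det\M_{11}(v)\ne0$, we have $\det\M_{11}(v')\ne0$. Equation \eqref{kernel} at $v'$ then gives $\omega=-\M_{11}(v')^{-1}\M_{12}(v')$. Moreover, every frozen form satisfies $\ell(v)=\ell(v')$. By induction over the stages, $\F'\subseteq\F\langle v'\rangle$. Hence
\[
\td(v'/\F)=\tau+e(Q').
\]
On the other hand, $\det\tilde\M(v')=0$ by \eqref{kernel}. So $v'$ is not a generic point of $Q\cap W$ over $\F$, and Lemma~\ref{lem:generic}(b) yields $\tau+e(Q')\le e(Q)-1$. Together with $\td(v/\F')\ge\td(v/\F)-\tau$, this gives
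\[
\delta(v;Q',\F')\le(e(Q)-1-\tau)-(\td(v/\F)-\tau)=\delta(v;Q,\F)-1.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:block}
Every universal or existential rank criterion for $V$ with $q$ parameters and size $\mu$ satisfies $2(q+1)\mu>k(d-2k-1)$.
\end{proposition}

\begin{proof}
The criterion depends on $v$, so $\mu\ge1$. Assume that $2(q+1)\mu\le k(d-2k-1)$. Then $d>2k$, and the whole space $Q_0$ is admissible with cost zero. Starting from $Q_0$, the cost hypothesis of Lemma~\ref{lem:descent} is met in $q+1$ successive applications. Let $\F_0$ be a field that contains the coefficients of all test matrices.

\emph{Universal criteria.} Let $v\in W\setminus V$ be generic over $\F_0$. There is $\theta\in\R^q$ for which $\Phi(\theta,v)$ is false. Fix this $\theta$. The matrices $\M(\theta,\cdot)$ have coefficients in $\F_0\langle\theta\rangle$, and $\delta(v;Q_0,\F_0\langle\theta\rangle)\le q$.

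Apply Lemma~\ref{lem:descent} as long as the rank of one of these matrices at $v$ is below its maximum on the current set $Q\cap W$. At a point of defect zero all ranks are maximal, so at most $q$ applications occur. We arrive at an admissible box $Q$ over a field $\F$, with $c(Q)\le2q\mu$, such that every test matrix satisfies
\begin{equation}\label{max}
\rank\M(\theta,v)=\max_{Q\cap W}\rank\M(\theta,\cdot).
\end{equation}

By Lemma~\ref{lem:generic}(c), some $v'\in Q\cap V$ has defect one. Suppose that the rank of a test matrix at $v'$ is below the maximum in \eqref{max}. One more application of Lemma~\ref{lem:descent}, now to $v'$, lowers the defect of $v'$ to zero. This contradicts $v'\in V$, by Lemma~\ref{lem:generic}(a) and (b). Hence all test matrices have the same ranks at $(\theta,v)$ and at $(\theta,v')$. So $\Phi(\theta,v')$ is false, and the criterion rejects a point of $V$.

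\emph{Existential criteria.} Let $v\in V$ have defect one over $\F_0$, and choose $\theta$ for which $\Phi(\theta,v)$ is true. Over $\F_0\langle\theta\rangle$ the defect is at most $q+1$. At most $q+1$ applications of Lemma~\ref{lem:descent} lead to \eqref{max}. A generic point of $Q\cap W$ gives the same ranks as $v$. The criterion accepts it, although it lies outside $V$.
\end{proof}

For arbitrary quantifiers, the case $k=1$ is enough.

\begin{proposition}\label{prop:alt}
Let $d\ge2$. Every rank criterion for $V=\{(a,b)\in\R^d\times\R^d\mid a^\top b=0\}$ with $q$ parameters and size $\mu$ satisfies $2^q\mu\ge d$.
\end{proposition}

\begin{proof}
Call a nonzero polynomial $G(v,\theta)$ \emph{$c$-ruled} if each complex zero $(v,\theta)$ admits a linear subspace $\Lambda\subseteq\C^{2d}$ of codimension at most $c$ such that $G$ vanishes on $(v+\Lambda)\times\{\theta\}$. Grassmannians are compact, so it suffices to check this on a dense set of zeros.

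\textbf{Step 1:} A nonzero minor of a test matrix is $\mu$-ruled. Indeed, at a zero of the minor, keeping a kernel vector of the submatrix imposes at most $\mu$ linear conditions on the increment of $v$. Polynomials in $\theta$ alone are $0$-ruled.

Products of $c$-ruled polynomials are clearly $c$-ruled. The same holds for divisors. To see this, consider a factor that is irreducible over $\C$. A dense set of its zeros lies on no other component of the zero set. An affine subspace of the zero set through such a point is irreducible, so it stays in that component.

\textbf{Step 2:} We show that if all members of $\mathcal P$ are $c$-ruled, then all members of $\pr\mathcal P$ are $2c$-ruled. Let $t$ be the eliminated variable and $y$ the vector of the remaining ones. For factors free of $t$, and for constant terms, the claim follows from Step~1 and the definition.

Let $G(y,t)$ be the product of the distinct irreducible factors that involve $t$, and let $\nu$ be its degree in $t$. The other members of $\pr\mathcal P$ divide the leading coefficient $G_\nu$ or the discriminant $\Delta$ of $G$. So it suffices to treat these two polynomials. Regard $G(y,\cdot)$ as a binary form of degree $\nu$. Its coefficients have no common factor, so the $y$ at which the form is zero make up a set of codimension at least two. We may ignore those $y$.

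Let $\Delta(y)=0$, and choose $y_j\to y$ with $G_\nu(y_j)\Delta(y_j)\ne0$. Along a subsequence, two distinct roots $t_j,t_j'$ of $G(y_j,\cdot)$ tend to the same point $t_*\in\C\cup\{\infty\}$. Since $G$ is $c$-ruled, both remain roots on $y_j+\Lambda_j$, where $\Lambda_j$ has codimension at most $2c$ and acts on the variables $v$. Along a further subsequence, $\Lambda_j\to\Lambda$. Divisibility of binary forms by a normalized quadratic form is preserved in the limit. Hence on $y+\Lambda$ the form is divisible by the square of the linear form that vanishes at $t_*$, and $\Delta=0$ there.

If $G_\nu(y)=0$, the same argument with a single root $t_j\to\infty$ shows that $G_\nu$ is $c$-ruled.

\textbf{Step 3:} Let $\mathcal P$ consist of the nonzero minors of the test matrices and the nonzero polynomials in $\theta$ that occur in $\Phi$. By Steps~1 and 2, the product $\Pi(v)$ of the members of $\pr^q\mathcal P$ is $2^q\mu$-ruled. The truth value of the criterion is not constant near any point of $V$, so $\Pi$ vanishes on $V$ by Proposition~\ref{prop:Laz}. The real zeros of the irreducible polynomial $a^\top b$ are Zariski dense among its complex zeros. Thus $a^\top b$ divides $\Pi$ and is $2^q\mu$-ruled. But a linear subspace on which this nondegenerate quadratic form vanishes has codimension at least $d$.
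\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For \eqref{low1}, apply Lemma~\ref{lem:embed} with $k=\lfloor(n-2)/8\rfloor$ and $d\in\{n-2k,\,n-2k-1\}$. Proposition~\ref{prop:block} gives
\[
2(q+1)\mu>k(n-4k-2)\ge4k^2.
\]
For \eqref{low2}, take $k=1$, so that $d\ge n-3$, and apply Proposition~\ref{prop:alt}.
\end{proof}

\begin{corollary}\label{cor}
Consider rank criteria for partial causal detectability of systems \eqref{sys} with $m=n$ and $1\le l,p,r\le n$, as $n\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $q\ge2$, the least size of a universal criterion with $q$ parameters is $\Theta(n^2)$.
\item[(b)] For fixed $c\ge11$, the least number of parameters of a universal criterion of size at most $cn$ is $\Theta(n)$.
\item[(c)] For fixed $q\ge4$, the least size of a criterion with $q$ parameters and arbitrary quantifiers is $\Theta(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
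The lower bounds follow from \eqref{low1} and \eqref{low2}. The upper bound in (a) is \cite[Thm.~3.6]{JBT}; see Remark~\ref{rem:model}. Those in (b) and (c) are statements (iii) and (ii) of Theorem~\ref{thm:up}, whose size is at most $10n+2$.
\end{proof}

\begin{remark}
For $K=I_n$, detectability alone has the Hautus test $\rank(\lambda\bar E-\bar A)=n$ for all $\lambda\in\Cp$. Every system in class (I) passes this test. Causality by itself therefore forces the bound \eqref{low1}, already in the full-state problem of \cite{BR,JGT}.
\end{remark}

\section{Numerical illustration}\label{sec:ex}
The following example shows what the threshold $\gamma_0$ and the samples in Theorem~\ref{thm:up} detect.

\begin{example}
For $\alpha,\beta\in\R$, consider
\[
\dot x_1=x_2,\quad\dot x_2=0,\quad\dot x_3=x_4,\quad0=x_3-u,\qquad y=0,\qquad z=\alpha x_2+x_3+\beta x_4.
\]
Here $z=\alpha x_2(0)+u+\beta\dot u$. Direct computation gives
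\[
g_{1,1}(\lambda)=\begin{cases}\alpha^2|\lambda|^{-2}+\beta^2+|1+\beta\lambda|^2,&\lambda\ne0,\\ \alpha^2+\beta^2+1,&\lambda=0,\end{cases}
\qquad g_{2,1}(\lambda)=|1+\beta\lambda|^2.
\]
Both gains are finite everywhere. In particular, the Hautus-type equality $\rank\left[\begin{smallmatrix}\lambda\bar E-\bar A\\K\end{smallmatrix}\right]=\rank(\lambda\bar E-\bar A)$ holds for all $\lambda$, $\alpha$ and $\beta$.

If $\alpha\ne0$, then $g_{1,1}(t)\to\infty$ as $t\downarrow0$. If $\beta\ne0$, then $g_{2,1}(t)\to\infty$ as $t\to\infty$. In either case no threshold $\gamma_0$ exists, and statement (ii) of Theorem~\ref{thm:up} fails. Statement (iii) fails on the $25$ pairs $(j,g_{1,1}(j))$ with $\lambda=0$, or on the $25$ pairs $(j,g_{2,1}(j))$, respectively. If $\alpha=\beta=0$, both gains equal one. Then (ii) holds with $\gamma_0=1$, and $\hat z=u$ is an estimator.
\end{example}

\section{Conclusion}\label{sec:con}
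Among universal rank criteria with a bounded number of parameters, in the sense of Definition~\ref{def:crit}, the criterion of Jaiswal, Berger and Tomar has optimal size up to a constant factor. Linear size is attainable all the same. It takes $\Theta(n)$ universal parameters, whereas four parameters suffice once a single change of quantifier is allowed. These statements refer to the dimensions in Corollary~\ref{cor}. They concern the size of the matrices and not the time needed to decide the property. We do not know whether the bound $\Omega(n^2/q)$ for universal criteria is attained when $q$ tends to infinity more slowly than $n$. The best constants also remain open.

\end{document}
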